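# A Time Hierarchy Across the Feature Learning Strength in Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The output scale $\gamma$ of a network in $\mu$P moves training from the lazy regime, through the rich regime, to the ultra-rich regime $\gamma\gg1$. Rich networks can be exponentially more efficient than lazy ones, but online experiments suggest that further increases of $\gamma$ bring little. We prove that exponential gains recur at every large scale of $\gamma$. We consider two-layer ReLU networks with $D$ inputs and outputs and subexponential width at least $4D$, trained online under MSE loss. Fix $\beta\in(0,1)$. For each threshold $\gamma_c$ above a fixed power of $D$, we construct a noiseless task with whitened inputs. If $\gamma\ge\gamma_c^{1+\beta}$, SGD with a constant learning rate and a polynomial batch size removes 99% of the loss in $\mathrm{poly}(D,\log\gamma)$ steps. If $\gamma\le\gamma_c^{1-\beta}$, population gradient descent from a mirrored orthogonal initialization removes less than 1% in $\exp(D^{\beta/3})$ steps, for every learning rate schedule below a ceiling of order $\min(\gamma^2,\gamma\sqrt D)$. For Gaussian initialization and minibatch SGD, this failure lasts for any prescribed polynomial number of steps, once the width and batch size are large enough polynomials. The mechanism is that silent alignment runs a power iteration whose duration is proportional to $\log\gamma$.

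## 1 Introduction

Wide neural networks have two standard limits. In one, the network is a kernel method (Jacot et al., 2018; Chizat et al., 2019). In the other, reached under the maximal update parameterization ($\mu$P), its features move (Geiger et al., 2020; Yang & Hu, 2021; Bordelon & Pehlevan, 2022). The distinction matters computationally: there are tasks that feature-learning networks solve in polynomial time and that kernels cannot solve efficiently (Daniely & Malach, 2020; Malach et al., 2021).

Within $\mu$P, the feature learning strength $\gamma$ is still free. Atanasov, Meterez, Simon & Pehlevan (2025) varied it over ten orders of magnitude in online training. They found that an ultra-rich network sits on a long loss plateau, during which its features silently align with the task. It then performs at least as well as a network with $\gamma=1$, with only marginal gains beyond some value of $\gamma$. They proposed an analytical study of the large-$\gamma$ limit.

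This raises a basic question. Is the ultra-rich regime more powerful than the rich one, in the way that the rich regime is more powerful than the lazy one? If so, is some value of $\gamma$ rich enough? We answer these questions for two-layer ReLU networks under MSE loss, in the low-noise online setting. On a family of tasks that we construct, with a tunable threshold $\gamma_c$, we show the following.

- **Above the threshold, learning is fast.** Both layers are trained together at one constant learning rate, with a polynomial batch size. The loss falls to any fixed fraction of its initial value in $\mathrm{poly}(D,\log\gamma)$ steps (Theorem 1).
- **Below the threshold, learning is slow.** The bound covers lazy, rich and ultra-rich networks, for all learning rates below a natural ceiling. It is exponential in a power of $D$ for population gradients and a mirrored initialization. It is an arbitrarily large polynomial for SGD from Gaussian initialization, at suitable polynomial width and batch size (Theorem 2).
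- **The gains never saturate.** In the population setting, passing from any large $\gamma$ to $\gamma^{1+\epsilon}$ gives an exponential speed-up on some task. Some tasks are learned in polynomial time only when $\gamma$ is exponentially large in the dimension (Corollary 3).
- **A linear model locates the threshold.** The plateau is a power iteration that stops when the output saturates, and $\gamma$ decides when that happens (Section 4).

### 1.1 Related Works

The separations from kernels cited above compare a network with a fixed feature map. Abbe et al. (2024) separate two weight distributions, Rademacher and Gaussian, for noisy gradient descent on the correlation loss. Woodworth et al. (2020) show that diagonal linear networks need an exponentially small initialization to approximate the minimum $\ell_1$ interpolant. That is the closest precedent for the role of $\log\gamma$, but it concerns implicit bias on a finite sample. To our knowledge, a superpolynomial separation in online training time between two ultra-rich values of $\gamma$ is new.

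Large $\gamma$ can also hurt. It can worsen generalization from a finite sample (Petrini et al., 2022; Yeom et al., 2026), and it can lead to spurious stationary points (Boursier & Flammarion, 2025). We do not claim that richer is better on every task.

Several ingredients come from earlier work. Alignment at small initialization was studied by Maennel et al. (2018), Atanasov et al. (2022) and Kumar & Haupt (2025). Stöger & Soltanolkotabi (2021) analyze it as a power method, and the decoupled linear dynamics are due to Saxe et al. (2014). An easy component that reveals a hard one appears in Daniely & Malach (2020) and Abbe et al. (2023). The loss of such a signal once it has been fitted is related to gradient starvation (Pezeshki et al., 2021). Our inputs are non-Gaussian in one hidden direction, as in Diakonikolas et al. (2017). We obtain exponentially small gradients from Fourier decay, as in Shamir (2018). The mirrored initialization is a version of the "looks-linear" scheme of Balduzzi et al. (2017).

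## 2 Setup and Notation

We use the parameterization of Atanasov et al. (2025) at depth two. With $\phi(s)=\max(s,0)$ and $A_i,W_i\in\mathbb R^D$,

$$f(x;\theta)=\frac1{\gamma N}\sum_{i=1}^N A_i\,\phi\Big(\frac{W_i\cdot x}{\sqrt D}\Big),\qquad \tilde f_t=f(\cdot\,;\theta_t)-f(\cdot\,;\theta_0),\qquad \mathcal L_t=\tfrac12\|y-\tilde f_t\|^2 .$$

Here $\|\cdot\|$ is the $L^2$ norm under the input distribution. For matrices it is the operator norm. Each step moves the weights by $-N\eta_t$ times the gradient of the loss on $B$ fresh samples. The value $B=\infty$ means the population gradient.

We consider two initializations.

- **Gaussian.** All weights are i.i.d. $\mathcal N(0,1)$.
- **Mirrored.** The width is a multiple of 4. Draw two independent $(N/4)\times D$ matrices, each uniform among those with orthogonal columns of squared norm $N/4$. Each pair of corresponding rows $(A,W)$ gives the four neurons $(\pm A,\pm W)$.

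A deterministic schedule is *admissible* if

$$0\le\eta_t\le\tfrac1{200}\min\big(\gamma^2,\ \gamma\sqrt D\big).\tag{1}$$

In its dependence on $\gamma$, this is the upper boundary of the phase portrait of Atanasov et al. (2025) at depth two.

For the analysis, set

$$\kappa=\frac1{\gamma\sqrt D},\qquad h_t=\kappa\eta_t,\qquad z_i=(a_i,w_i)=\sqrt{\kappa/N}\,(A_i,W_i).$$

Then $f=\sum_i a_i\phi(w_i\cdot x)$, and the $z_i$ follow SGD with step $h_t$. From now on $\theta=(z_i)_i$. The *mass* is $M=\sum_i|z_i|^2$, so $\|f\|\le M/2$. For a function $r:\mathbb R^D\to\mathbb R^D$, define

$$G_r(w)=\mathbb E\big[r(x)x^\top\mathbf 1\{w\cdot x>0\}\big],\qquad F_r(z)=\big(G_r(w)w,\ G_r(w)^\top a\big).$$

With $r_t=y-\tilde f_t$, a population step is $z_i\leftarrow z_i+h_tF_{r_t}(z_i)$. A minibatch step replaces $G_{r_t}$ by its empirical version $\hat G_t$.

The subscript $\perp$ denotes coordinates $2,\dots,D$, and $z_\perp=(a_\perp,w_\perp)$. The *tilt* of a neuron is $u=w_1/|w_\perp|$.

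We fix $\delta,\beta\in(0,1)$ and take $D$ large. Constants $c,C$ depend only on $\delta$ and $\beta$. The terms $o(1)$ and "with high probability" refer to $D\to\infty$, uniformly in all other parameters.

### 2.1 The Tasks

We need a function of one variable that is close to a single ReLU but has no low-frequency correlation. Hats on $\nu$ and $\mu$ denote Fourier transforms.

**Lemma 1.** *There is a bounded positive density $q$ on $\mathbb R$ with mean 0, variance 1 and finite fourth moment, and a function $g$ with $\mathbb E_qg^2=1$ and $\mathbb E_qg^4<\infty$, with the following properties. Let $\nu=gq$, and let $\mu$ be the odd part of $q$.*

*(a) $q(-s)\le Cq(s)$ for all $s$.*

*(b) $\nu$ is even, $\hat\nu\le0$, and both $\hat\nu$ and $\hat\mu$ vanish on an interval $[-\omega_0,\omega_0]$ with $\omega_0>0$.*

*(c) The numbers $\chi=\mathbb E_q[g\phi]$ and $\chi_0=\mathbb E_q\phi^2$ satisfy $\chi>0$ and $\chi^2\ge(1-\delta/3)\chi_0$.*

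The pair $(q,g)$ depends only on $\delta$ and is constructed in Appendix A. For real $K\ge2$, the task $\mathcal T_{D,K}$ has inputs $x=(s,x_\perp)$, where $s\sim q$ and $x_\perp\sim\mathcal N(0,I_{D-1})$ are independent. Its labels are

$$y(x)=g(s)\,e_1+\Big(1+\frac{q(-s)}{q(s)}\Big)\Lambda x,\qquad \Lambda=\lambda\,\mathrm{diag}(1,\vartheta,\dots,\vartheta),\quad\lambda=\frac1D,\quad\vartheta=1-\frac1K .\tag{2}$$

The inputs have identity covariance. The first term of (2) carries almost all of the loss, and one neuron can nearly fit it. The second term is a *hint* of norm $O(D^{-1/2})$, which singles out $e_1$ through a relative spectral gap $1/K$. Thus $\mathcal L_0=\frac12+o(1)$. The threshold of the task will be

$$\gamma_c=D^K .$$

### 2.2 Why Large Batches?

One reason to train online is that SGD then approximates descent on the population loss, which isolates the effect of $\gamma$. We work where this approximation is accurate, and our bounds state how large the batch and width must be. The resource that we count is the number of gradient steps.

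## 3 Main Results

In both theorems the task is $\mathcal T_{D,K}$ and the width satisfies $4D\le N\le\exp(D^{\beta/3})$.

### 3.1 A Threshold in $\gamma$

**Theorem 1 (above the threshold).** *There is $K_0=K_0(\delta,\beta)$ such that the following holds for $K\ge K_0$ and either initialization. Let $\gamma\ge\gamma_c^{1+\beta}$ and $n=D\log\gamma$. Run SGD with the constant, admissible learning rate $\eta=\gamma\sqrt D\,n^{-30}$ and any batch size $B\in[n^{80},\infty]$. With high probability, $\mathcal L_t\le\delta\mathcal L_0$ for some $t\le2n^{31}$.*

**Theorem 2 (below the threshold).** *Let $K\ge2$, $0<\gamma\le\gamma_c^{1-\beta}$ and $1\le T\le\exp(D^{\beta/3})$. Run SGD with any admissible schedule and any batch size $B\in[(DT)^{50},\infty]$. Suppose that the initialization is mirrored, or that it is Gaussian and $N\ge(DT)^{50}$. With high probability, for all $t\le T$,*

$$\|\tilde f_t\|\le3/\sqrt D,\qquad\text{and hence}\qquad\mathcal L_t\ge(1-\delta)\mathcal L_0 .$$

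The proofs are in Appendices D and C. We have not optimized the exponents.

### 3.2 Consequences

**No value of $\gamma$ is rich enough.** The threshold can be placed at any large value.

**Corollary 3.** *Fix $\epsilon>0$ and let $\beta=\epsilon/(2+\epsilon)$. For every large $\gamma_1$ there is a task in dimension $D=\lceil\sqrt{\log\gamma_1}\rceil$ on which population gradient descent, from the mirrored initialization of width $4D$, behaves as follows with high probability.*

- *For each $\gamma\ge\gamma_1^{1+\epsilon}$, a constant admissible learning rate reaches loss $\delta\mathcal L_0$ within $(\log\gamma)^{47}$ steps.*
- *For each $\gamma\le\gamma_1$ and each admissible schedule, the loss is at least $(1-\delta)\mathcal L_0$ at all steps $t\le\exp\big((\log\gamma_1)^{\beta/6}\big)$.*

*Proof.* Define $K$ by $D^{(1-\beta)K}=\gamma_1$. Then $K\to\infty$ and $\gamma_c^{1+\beta}=\gamma_1^{1+\epsilon}$. In Theorem 1 we have $n\le2(\log\gamma)^{3/2}$. Apply the two theorems. ∎

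Here $\gamma_1=e^{\Theta(D^2)}$. So an exponentially large $\gamma$ learns this task in $\mathrm{poly}(D)$ steps, and no $\gamma\le\mathrm{poly}(D)$ does. Rescaling the labels by a polynomial factor does not help, because it amounts to rescaling $\gamma$ by that factor and $\eta$ by its square.

**The effect does not require exact symmetry or exact gradients.**

**Corollary 4.** *Fix an integer $k\ge63$ and let $K_0\le K\le D$. Use Gaussian initialization and $N=B=D^{50(k+1)}$. With high probability, SGD at $\gamma=\gamma_c^{1+\beta}$ and the learning rate of Theorem 1 reaches loss $\delta\mathcal L_0$ within $D^{63}$ steps. For each $\gamma\le\gamma_c^{1-\beta}$ and each admissible schedule, with high probability its loss is at least $(1-\delta)\mathcal L_0$ for $D^k$ steps.*

*Proof.* In Theorem 1 we have $n\le2D^2\log D$. In Theorem 2 take $T=D^k$. ∎

## 4 A Linear Model Explaining the Threshold

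We first describe the mechanism informally. A neuron with small tilt $u$ sees $g$ through Gaussian noise of relative size $1/|u|$. By Lemma 1(b), the resulting force is $e^{-\Omega(1/u^2)}$. At initialization $|u|\approx D^{-1/2}$, so only the hint is visible, and the network behaves like a linear one.

During the plateau, at time $\tau=\sum_t h_t$, the first coordinate has grown by $e^{\lambda\tau}$ and the others by $e^{\vartheta\lambda\tau}$. The hint is fitted once the weights have grown by about $\sqrt\Gamma$, where

$$\Gamma=\lambda/\kappa=\gamma/\sqrt D .$$

The tilt has then reached $\Gamma^{1/(2K)}/\sqrt D$. This is of order one when $\Gamma\approx D^K$. Above this value, neurons find $g$ before the hint is fitted. Below it, fitting the hint removes the force that was turning them toward $e_1$.

We now define the linear model exactly. Let $\lambda_1=\lambda$ and $\lambda_2=\vartheta\lambda$, where the index 2 stands for every perpendicular coordinate. Starting from $m^\pm_{j,0}=1$, set

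$$\sigma_{j,t}=\frac\kappa8\big((m^+_{j,t})^2-(m^-_{j,t})^2\big),\qquad\rho_{j,t}=\lambda_j-\sigma_{j,t},\qquad m^\pm_{j,t+1}=(1\pm h_t\rho_{j,t})\,m^\pm_{j,t}.$$

Let $R_t=\mathrm{diag}(\rho_{1,t},\rho_{2,t},\dots,\rho_{2,t})$ and $S_t=\Lambda-R_t$. Let $U_t$ be the linear map on $(a,w)$ that multiplies each coordinate of $a\pm w$ by the corresponding $m^\pm_{j,t}$. Then

$$U_{t+1}=(I+h_t\mathcal A_t)U_t,\qquad\mathcal A_t(a,w)=(R_tw,R_ta).$$

The model's predictor is $x\mapsto2S_tx$. The product $\Pi_t=\prod_{k<t}(1+h_k\|R_k\|)$ bounds both $\|U_t\|$ and the growth of perturbations.

**Lemma 2.** *For every admissible schedule, $0\le\rho_{j,t}\le\lambda_j$ and $0<m^-_{j,t}\le1\le m^+_{j,t}$. Moreover,*

$$\|U_t\|^2\le1+8\Gamma,\qquad\|U_t-I\|\,\|U_t\|\le8\Gamma,\qquad\Pi_t\le C(1+\Gamma)^{1/(2K)}\,m^+_{2,t}.$$

*Proof.* Condition (1) gives $h_t(\kappa+\lambda)\le1/(100D)$. Suppose that the first two claims hold at time $t$. Then $\sigma_{j,t}\le\lambda$ gives $(m^+_{j,t})^2\le1+8\Gamma$. Dropping indices,

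$$\sigma_{t+1}-\sigma_t=\frac\kappa8h\rho\big[(2+h\rho)(m^+)^2+(2-h\rho)(m^-)^2\big].$$

This is at least $2h\rho\sigma$ and at most $h\rho(\kappa/2+4\lambda)\le\rho$, so the claims hold at time $t+1$.

The sum $m^++m^-$ is nondecreasing, so $1-m^-\le m^+-1$. Hence $\|U_t-I\|\,\|U_t\|\le\|U_t\|^2-1\le8\Gamma$.

For the last bound, extend the schedule beyond time $t$ by a positive admissible constant. Let $t_j$ be the first time at which $\sigma_j\ge\lambda_j/2$. It is finite, since otherwise $m_j^+$ would be unbounded. At that time

$$\max(1,2\Gamma)\le(m_j^+)^2\le1+8\Gamma .$$

Summing the lower bound on the increments gives $\sum_kh_k\rho_{j,k}\sigma_{j,k}\le\lambda_j/2$. Since $\max(\rho_j,\sigma_j)\ge\lambda_j/2$, we get $\sum_kh_k\min(\rho_{j,k},\sigma_{j,k})\le1$. Put

$$\ell_{j,k}=\log(1+h_k\rho_{j,k}),\qquad\bar\ell_{j,k}=\mathbf 1\{k<t_j\}\log(1+h_k\lambda_j).$$

It follows that $\sum_k|\ell_{j,k}-\bar\ell_{j,k}|\le1$, and that $\sum_k\bar\ell_{j,k}=\frac12\log(1+\Gamma)+O(1)$ for both $j$. Also,

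$$\log(\Pi_t/m^+_{2,t})\le2+\sum_k(\bar\ell_{1,k}-\bar\ell_{2,k})_+ .$$

If $t_1\le t_2$, concavity gives $\bar\ell_{2,k}\ge\vartheta\bar\ell_{1,k}$, so the sum is at most $K^{-1}\sum_k\bar\ell_{1,k}$. If $t_1>t_2$, then $\bar\ell_{1,k}\ge\bar\ell_{2,k}$ for all $k$, so the sum is $O(1)$. ∎

## 5 Conclusion

For two-layer ReLU networks in the low-noise online setting, the step from lazy to rich is the first of infinitely many steps that can yield an exponential speed-up. On our tasks the initial plateau performs a necessary computation, and shortening it by a constant factor makes training far slower. Agreement between networks over one range of large $\gamma$ therefore need not mean that the ultra-rich limit has been reached.

Our tasks are designed, and we make no claim about how often the effect occurs on natural data. Theorem 2 does not cover learning rates above (1). Nor does it cover exponentially long runs at polynomial batch size, or at polynomial width under Gaussian initialization, where noise might eventually substitute for a larger $\gamma$. These cases remain open, as do deeper networks and the cross-entropy loss.

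## A Construction of the Link Function

*Proof of Lemma 1.* Write $\mathsf d_s$ for the unit mass at $s$. Let $\varphi$ be a real even Schwartz function with $0\le\hat\varphi\le1$ and $\hat\varphi=1$ on $[-1,1]$. Put $\varphi_R=R^{-1}\varphi(\cdot/R)$. For large $Q$ and $R$, define

$$\nu_0=\mathsf d_1+\mathsf d_{-1}-2\mathsf d_0,\qquad\mu_0=Q(\mathsf d_{-1}-\mathsf d_1)+Q^3(\mathsf d_{Q^{-2}}-\mathsf d_{-Q^{-2}}),$$

and let $l_1=\nu_0*\varphi_R$ and $l_2=\mu_0*\varphi_R$.

The measure $\nu_0$ annihilates polynomials of degree at most 1, and $\mu_0$ annihilates those of degree at most 2. Taylor's theorem therefore bounds $|l_1|$ and $|l_2|$ by $C_Q(1+|s|/R)^{-10}$ times $R^{-3}$ and $R^{-4}$, respectively. Hence

$$\int(1+|s|)|l_1|\,ds+\int s^2|l_2|\,ds\le C_Q/R .$$

Set $\nu_1=\nu_0-l_1$ and $\mu_1=\mu_0-l_2$. Both Fourier transforms vanish on $[-1/R,1/R]$. The measure $\nu_1$ is even, and

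$$\hat\nu_1(\omega)=-2(1-\cos\omega)(1-\hat\varphi(R\omega))\le0 .$$

Now let

$$q_1=\mu_1+|\mu_0|+2|l_2|+\frac{|l_1|}{1+|s|}+\mathsf d_1+\mathsf d_{-1}+\mathsf d_{Q^{-2}}+\mathsf d_{-Q^{-2}}+Q\,\mathsf d_0 .$$

The odd part of $q_1$ is $\mu_1$. Its atoms at $1,-1,0,Q^{-2},-Q^{-2}$ have masses $1,\ 2Q+1,\ Q,\ 2Q^3+1,\ 1$. Its continuous part has density $2|l_2|-l_2+|l_1|/(1+|s|)$. So $q_1$ is a positive measure with all moments finite, and its reflection is at most $C_Qq_1$.

The function $g_1=d\nu_1/dq_1$ equals $1$, $1/(2Q+1)$ and $-2/Q$ at $1$, $-1$ and $0$. Elsewhere $|g_1|\le1+|s|$. Therefore

$$\int g_1^2\,dq_1\le1+\frac5Q+\frac{C_Q}R,\qquad\int\phi^2\,dq_1\le1+\frac3Q+\frac{C_Q}R,\qquad\int\phi\,d\nu_1\ge1-\frac{C_Q}R .$$

Choose $Q$ and then $R$ so that the squared cosine between $g_1$ and $\phi$ in $L^2(q_1)$ exceeds $1-\delta/4$.

Convolve $q_1$ and $\nu_1$ with a centered Gaussian of small variance, and let $g$ be the ratio of the two densities. This gives a bounded positive density and preserves (a) and (b). By Jensen's inequality, it does not increase the $L^2$ or $L^4$ norm of the ratio. The other two integrals above change arbitrarily little, so the squared cosine stays above $1-\delta/3$.

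Finally, multiply the two densities by positive constants and dilate $s$, to normalize the total mass, the second moment and $\mathbb E g^2$. This preserves (a), (b) and the cosine. The mean is zero because $\hat\mu$ vanishes near 0. ∎

## B Forces, Batches and Initialization

Define

$$v(w)=\mathbb E[g(s)\,x\,\mathbf 1\{w\cdot x>0\}],\qquad\Phi(w)=v(w)\cdot w=\mathbb E[g(s)\phi(w\cdot x)].$$

The weight multiplying $\Lambda x$ in (2) turns $q(s)$ into $q(s)+q(-s)$. By the symmetry $x\mapsto-x$, for $w\ne0$,

$$G_y(w)=\Lambda+e_1v(w)^\top,\qquad F_y(z)=\big(\Lambda w+\Phi(w)e_1,\ \Lambda a+a_1v(w)\big).\tag{3}$$

**Lemma 3.** *Let $w\neq0$.*

*(i) We have $\|G_r(w)\|\le\|r\|$, so $|F_r(z)|\le\|r\|\,|z|$. With $\varrho=|w-w'|/|w|$,*

$$\|G_r(w)-G_r(w')\|\le C\varrho^{1/6}\|r\|,$$
$$\big\|\phi(w\cdot x)-\phi(w'\cdot x)-\mathbf 1\{w\cdot x>0\}(w-w')\cdot x\big\|\le C\varrho^{1/6}|w-w'| .$$

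*(ii) If $|u|\le1$, then $|v(w)|+\big\|\mathbb E[xx^\top\mathbf 1\{w\cdot x>0\}]-\frac12I\big\|\le Ce^{-c/u^2}$.*

*(iii) We have $v_\perp\cdot w_\perp\le0$ and $0\le\Phi\le v_1w_1$. If $w_1\ge0$, then $\Phi\ge\chi w_1-|w_\perp|$. If $w_\perp\ne0$, then $|v_\perp|\le|u||v_1|$ and $v_1=V(u)$. The function $V$ does not depend on $D$, and is continuous, odd and positive on $(0,\infty)$.*

*Proof.* (i) The first bound is Cauchy–Schwarz. For every unit vector $e$, the variable $e\cdot x$ has density and fourth moment at most $C$. Let $E$ be the event that exactly one of $w\cdot x$ and $w'\cdot x$ is positive. On $E$, either $|w\cdot x|\le\varrho^{2/3}|w|$ or $|(w-w')\cdot x|\ge\varrho^{2/3}|w|$. The density bound and Chebyshev's inequality give $\mathbb P(E)\le C\varrho^{2/3}$. So $\|(e\cdot x)\mathbf 1_E\|\le C\varrho^{1/6}$. Both displayed bounds follow, the second because the remainder is at most $|(w-w')\cdot x|\mathbf 1_E$.

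(ii) Let $\xi=w_\perp\cdot x_\perp/|w_\perp|$, which is standard normal, and set

$$H(b)=\mathbb E\,\mathrm{sign}(b+\xi)=\frac1\pi\int_{\mathbb R}\frac{\sin\omega b}{\omega}e^{-\omega^2/2}\,d\omega .$$

We have $\mathbb E[\xi\,\mathrm{sign}(b+\xi)]=H'(b)$ and $\mathbb E[\xi^2\mathrm{sign}(b+\xi)]=H(b)+H''(b)$. Write the indicator as $\frac12+\frac12\mathrm{sign}(us+\xi)$. Since $\mathbb E[g(s)x]=0$,

$$v_1=V(u):=\frac12\int sH(us)\,\nu(s)\,ds,\qquad v_\perp=\frac{w_\perp}{2|w_\perp|}\int H'(us)\,\nu(s)\,ds.\tag{4}$$

Only the odd part $\mu$ of $q$ contributes to $\mathbb E[xx^\top\mathrm{sign}(w\cdot x)]$. This matrix is a $2\times2$ block on the span of $e_1$ and $w_\perp$, plus a multiple of the identity on the complement. Its entries are sums of at most two integrals $\int s^jH^{(l)}(us)\mu(s)\,ds$ with $j,l\le2$.

The Fourier transforms of $s^j\nu$ and $s^j\mu$ are bounded and vanish on $[-\omega_0,\omega_0]$. Insert the formula for $H$ and use Fubini's theorem. Only $|\omega|\ge\omega_0/|u|$ contributes, which gives the bound.

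(iii) The second integral in (4) equals $\frac1\pi\int\hat\nu(u\omega)e^{-\omega^2/2}d\omega\le0$. If $w_\perp=0$, then $v_\perp=0$. In both cases $v_\perp\cdot w_\perp=-|v_\perp||w_\perp|$.

Next use $\phi(b)=\frac12(b+|b|)$, the identity $|b|=\frac1\pi\int(1-\cos\omega b)\,\omega^{-2}d\omega$, and $\int\nu=0$. These give

$$\Phi(w)=-\frac1{2\pi}\int\hat\nu(\omega w_1)\,e^{-\omega^2|w_\perp|^2/2}\,\frac{d\omega}{\omega^2}.$$

This is nonnegative, and it is positive when $w_1\ne0$. The identity $v_1w_1=\Phi+|v_\perp||w_\perp|$ now gives $\Phi\le v_1w_1$, the bound on $|v_\perp|$, and the sign of $V$. Finally, $\Phi$ is 1-Lipschitz and $\Phi(w_1e_1)=\chi w_1$ for $w_1\ge0$. ∎

**Lemma 4.** *If $|\tilde f_t(x)|\le C|x|$ for all $x$, then, conditionally on the past,*

$$\mathbb E\sup_w\|\hat G_t(w)-G_{r_t}(w)\|\le C'D^3/\sqrt B .$$

*Proof.* We use the following form of the maximal inequality for VC classes (van der Vaart & Wellner, 1996, Theorems 2.6.4 and 2.14.1). For a scalar function $\Xi$, the empirical mean of $\Xi(x)\mathbf 1\{w\cdot x>0\}$ over $B$ samples deviates from its expectation by at most $C\|\Xi\|\sqrt{D/B}$, in expected supremum over $w$. Each of the $D^2$ matrix entries has this form, with $\Xi$ the product of a coordinate of $r_t$ and a coordinate of $x$. The fourth moment bounds give $\|\Xi\|\le C\sqrt D$. ∎

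**Lemma 5.** *With high probability, either initialization satisfies the following. For every neuron,*

$$|a|^2,|w|^2=(1+o(1))\frac{D\kappa}N,\qquad a\cdot w=o\Big(\frac{D\kappa}N\Big),\qquad|a_1|,|w_1|\le D^{\beta/4-1/2}|z| .$$

*In particular $M_0\le3D\kappa$. At least $N/8$ neurons, called good, have $a_1,w_1\ge\sqrt{\kappa/N}/\log D$.*

*Proof.* Each mirrored row has the law of the first $D$ coordinates of $\sqrt{N/4}\,X/|X|$, where $X$ is standard normal in dimension $N/4\ge D$. For either initialization, Gaussian and chi-squared tail bounds show that a given neuron violates the display with probability at most $C\exp(-cD^{\beta/2})$. Take a union bound over $N\le\exp(D^{\beta/3})$ neurons.

A fraction $\frac14+o(1)$ of the neurons have $a_1,w_1>0$. By Markov's inequality, only a fraction $o(1)$ have $\min(|a_1|,|w_1|)<\sqrt{\kappa/N}/\log D$. ∎

## C Proof of Theorem 2

We show that the network follows the linear model of Section 4. Put

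$$\varepsilon=(DT)^{-20},\qquad\bar M=1+D\kappa .$$

Condition (1) gives $h_t\bar M\le1/100$. Note that $\Gamma D\kappa=1$. Since $\Gamma\le D^{(1-\beta)K}$, Lemmas 2 and 5 give

$$\Pi_t\le Z\,m^+_{2,t}\ \text{ with }\ Z=CD^{(1-\beta)/2},\qquad\Pi_t^2M_0\le24Z^2\bar M=o(D\bar M).\tag{5}$$

**The reference network.** Let $\bar z_{i,t}=U_tz_{i,0}$. Coordinatewise,

$$\bar w=\tfrac12(m^++m^-)\,w_0+\tfrac12(m^+-m^-)\,a_0 .$$

So Lemma 5 gives, for each neuron,

$$|\bar w_\perp|\ge\tfrac13m^+_{2,t}|z_0|,\qquad|\bar w_1|\le\Pi_tD^{\beta/4-1/2}|z_0|.\tag{6}$$

We claim that, with high probability,

$$\|f(x;\bar\theta_t)-f(x;\theta_0)-2S_tx\|\le\varepsilon\qquad\text{for all }t\le T.\tag{7}$$

In the mirrored case, the neurons come in pairs $\pm\bar z$, so $f(x;\bar\theta_t)=\frac12\sum_i\bar a_i\bar w_i^\top x$. Since $\sum_iz_{i,0}z_{i,0}^\top=\kappa I$, this equals $2S_tx$. The left side of (7) is therefore zero.

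In the Gaussian case, $U_t$ is deterministic, so $f(\cdot\,;\bar\theta_t)-f(\cdot\,;\theta_0)$ is a sum of $N$ i.i.d. terms. The same calculation shows that its mean is $2S_tx$. The $i$-th term has norm at most $2\|U_t-I\|\|U_t\||z_{i,0}|^2\le16\Gamma|z_{i,0}|^2$. So the left side of (7) has second moment at most $C/N$, and (7) fails with probability at most $CT/(N\varepsilon^2)=o(1)$.

By Lemma 4 and Markov's inequality, we may also assume that $\sup_w\|\hat G_t(w)-G_{r_t}(w)\|\le\varepsilon$ at every step $t\le T$ at which $|\tilde f_t(x)|\le C|x|$. This fails with probability at most $CTD^3/(\varepsilon\sqrt B)=o(1)$. The rest of the proof is deterministic.

**The induction.** Let $\Delta_{i,t}=z_{i,t}-\bar z_{i,t}$. We prove that for all $t\le T$ and all $i$,

$$|\Delta_{i,t}|\le\varrho\,\Pi_t|z_{i,0}|,\qquad\varrho=DT^2\varepsilon/\bar M.\tag{8}$$

This holds at $t=0$. Assume it at all times $k\le t$, and note that $Z\varrho\le Z\varrho\bar M\le(DT)^{-18}$. By (5) and (6), every neuron at such a time satisfies

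$$|w_\perp|\ge\tfrac14m^+_{2,k}|z_0|,\qquad|u|\le CD^{-\beta/4},\qquad|z|\le2\|U_k\||z_0|\le2\Pi_k|z_0| .$$

Hence $M_k\le96\bar M$ and $h_kM_k\le1$. Also,

$$|\tilde f_k(x)|\le|\theta_k-\theta_0|\,(|\theta_k|+|\theta_0|)\,|x|\le C(\Gamma M_0+Z\varrho\bar M)|x|\le C|x| ,$$

so the batch estimate applies.

Let $\mathcal E_k(x)=\tilde f_k(x)-2S_kx$, so that $r_k=y-2S_kx-\mathcal E_k$. By (3) and Lemma 3(ii), at each neuron $G_{y-2S_kx}$ differs from $R_k$ by at most $C\exp(-cD^{\beta/2})\le\varepsilon$. Therefore

$$\Delta_{i,k+1}=(I+h_k\mathcal A_k)\Delta_{i,k}-h_kF_{\mathcal E_k}(z_{i,k})+h_k\,\mathrm{err}_{i,k},\qquad|\mathrm{err}_{i,k}|\le2\varepsilon|z_{i,k}|.\tag{9}$$

**Linearizing the output error.** Let $J_k$ be the Jacobian of $\theta\mapsto f(\cdot\,;\theta)\in L^2$ at $\theta_k$. Its adjoint is $r\mapsto(F_r(z_{i,k}))_i$, so $\|J_k\|^2\le M_k$. One neuron, with deviation $(\Delta a,\Delta w)$, contributes to $f(\cdot\,;\theta_k)-f(\cdot\,;\bar\theta_k)-J_k\Delta_k$ the term

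$$\bar a\big[\phi(w\cdot x)-\phi(\bar w\cdot x)-\mathbf 1\{w\cdot x>0\}\Delta w\cdot x\big]-\Delta a\,\mathbf 1\{w\cdot x>0\}\,\Delta w\cdot x .$$

We have $|\Delta w|/|w|\le4Z\varrho$. By Lemma 3(i) and (5), the sum of these terms has norm at most

$$C\Pi_k^2M_0\,\varrho\,(Z\varrho)^{1/6}\le D\bar M\varrho\,(DT)^{-3}\le\varepsilon .$$

Together with (7), this gives $\mathcal E_k=J_k\Delta_k+\zeta_k$ with $\|\zeta_k\|\le2\varepsilon$.

**Closing the induction.** Stack (9) over the neurons:

$$\Delta_{k+1}=(I-h_kJ_k^*J_k+h_k\mathcal A_k)\Delta_k-h_kJ_k^*\zeta_k+h_k\,\mathrm{err}_k .$$

Since $h_kM_k\le1$, we have $\|I-h_kJ_k^*J_k\|\le1$. Thus

$$|\Delta_{k+1}|\le(1+h_k\|R_k\|)\,|\Delta_k|+8h_k\varepsilon\,\Pi_k\sqrt{M_0}.$$

Summing gives $|\Delta_k|\le8\varepsilon T\,\Pi_k\sqrt{M_0}/\bar M$. By (5), for all $k\le t$,

$$\|\mathcal E_k\|\le2\varepsilon+16\varepsilon T\,\Pi_k^2M_0/\bar M=o(DT\varepsilon).\tag{10}$$

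For $t+1\le T$, return to (9) for a single neuron and use Lemma 3(i):

$$|\Delta_{i,t+1}|\le2\Pi_{t+1}|z_{i,0}|\sum_{k\le t}h_k\big(\|\mathcal E_k\|+2\varepsilon\big)\le\varrho\,\Pi_{t+1}|z_{i,0}| .$$

This proves (8), and hence (10), up to time $T$. Finally,

$$\|\tilde f_t\|\le2\lambda\sqrt D+\|\mathcal E_t\|\le3/\sqrt D.\qquad∎$$

## D Proof of Theorem 1

Put $\varepsilon=n^{-5}$, so that $h=\varepsilon^6$. We have $K\log D\le\log\gamma$, and hence $\lambda/K\ge1/n$. For any fixed $C_1$, taking $K_0\ge6C_1/\beta$ ensures

$$\gamma^{\beta/3}\ge n^{C_1}.\tag{11}$$

In particular $M_0\le3\sqrt D/\gamma<\varepsilon$.

Let $C_*=1+4\chi/\chi_0$. We work on the event of Lemma 5. By Lemma 4, we may also assume that the batch error is at most $\varepsilon$ at every step $t\le2n^{31}$ with $M_t\le C_*$. This fails with probability $O(n^{31}D^3/(\varepsilon\sqrt B))=o(1)$.

Interpolate the iterates linearly in the time $\tau=ht$. Differential inequalities below hold almost everywhere. While $M\le C_*$ and $\tau\le2n$, every neuron satisfies $|\dot z|\le C|z|$. So within one step $z$ changes by $O(h)|z|$ and $r$ changes by $O(h)$. By Lemma 3(i),

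$$\dot z=F_{r(\tau)}(z)+O(\varepsilon)|z|\qquad\text{whenever }|a|\le2|w|.\tag{12}$$

### D.1 The Silent Phase

Let $\tau_2$ be the first time at which $M=\varepsilon$, or $n$ if that is earlier. Before $\tau_2$ we have $\|\tilde f\|\le\varepsilon$. By (3) and (12), as long as $|a|\le2|w|$,

$$\dot a=\Lambda w+\Phi(w)e_1+O(\varepsilon)|z|,\qquad\dot w=\Lambda a+a_1v(w)+O(\varepsilon)|z|.\tag{13}$$

In particular, $\frac d{d\tau}(|a|^2-|w|^2)=O(\varepsilon)|z|^2$. Write $p=a_1+w_1$ and $\psi=|z_\perp|/p$.

**Lemma 6.** *Suppose that a neuron has $a_1,w_1>0$ and $\psi\le D$ at a time $\tau'$. Then on $[\tau',\tau_2]$, for as long as $|a|\le2|w|$, it keeps $a_1,w_1>0$ and satisfies*

$$\dot p\ge(\vartheta\lambda+\Phi/w_1)\,p,$$
$$\psi(\tau)\le e^{-\lambda(\tau-\tau')/K}\psi(\tau')+\frac1n,\qquad|z_\perp(\tau)|\le e^{\lambda(\tau-\tau')}|z_\perp(\tau')|+\frac{p(\tau)}n .$$

*Proof.* While $a_1,w_1>0$ and $\psi\le2D$, the errors in (13) are at most $\varepsilon'p$, with $\varepsilon'=O(n^{-4})$. By Lemma 3(iii),

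$$\dot a_1\ge\lambda w_1-\varepsilon'p,\qquad\dot w_1\ge\lambda a_1-\varepsilon'p .$$

So the smaller of $a_1$ and $w_1$ increases. The same lemma gives

$$\dot p\ge(\lambda+\Phi/w_1-2\varepsilon')\,p,\qquad\tfrac d{d\tau}|z_\perp|\le\vartheta\lambda|z_\perp|+2\varepsilon'p .$$

The first inequality implies the claim for $\dot p$, since $2\varepsilon'\le\lambda/K$. Together they give $\dot\psi\le-\lambda\psi/K+O(n^{-3})$. This proves the claim for $\psi$ and keeps $\psi<2D$. For the last claim, integrate the second inequality and use that $e^{-\vartheta\lambda\tau}p(\tau)$ is nondecreasing. ∎

The next lemma shows that a neuron can outgrow the linear dynamics only on the side $a_1,w_1>0$.

**Lemma 7.** *There is $\lambda'=(1+o(1))\lambda$ with $\lambda'\ge\lambda$ such that, for $\tau\le\tau_2$, every neuron has $|a|=(1+o(1))|w|$ and satisfies one of the following.*

*(A) $|z(\tau)|\le Ce^{\lambda'\tau}|z(0)|$.*

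*(B) $a_1,w_1>0$ and $|z_\perp(\tau)|\le Ce^{\lambda'\tau}|z(0)|+p(\tau)/n$.*

*Proof.* We follow the neuron while $|a|\le2|w|$ and $\tau\le\tau_2$. The estimates will show that the first condition never fails.

*Step 1: the initial transient.* Let $\tau_0=\log D/(100\lambda)$. Let $z^\circ$ solve $\dot a=\Lambda w$, $\dot w=\Lambda a$ from $z(0)$. By Lemma 5, for $\tau\le\tau_0$,

$$|w^\circ_\perp|\ge\tfrac13e^{\vartheta\lambda\tau}|z(0)|,\qquad|a^\circ_\perp-w^\circ_\perp|\le2|z(0)|,\qquad|a^\circ_1|+|w^\circ_1|\le D^{-1/5}|z(0)| .$$

Also $|a^\circ|=(1+o(1))|w^\circ|$, because $|a^\circ|^2-|w^\circ|^2$ is conserved.

While $|z-z^\circ|\le|z(0)|/D$, we have $|u|\le4D^{-1/5}$, so $|v|\le D^{-5}$ by Lemma 3(ii). Duhamel's formula then gives

$$|z-z^\circ|\le CD^{-5}\tau_0e^{\lambda\tau_0}|z(0)|\le D^{-3}|z(0)| .$$

This bound therefore persists up to $\tau_0$, and so does (A). At time $\tau_0$,

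$$|z|\ge\tfrac14D^{1/200}|z(0)|,\qquad|a_1|+|w_1|+|a_\perp-w_\perp|\le CD^{-1/200}|z| .$$

*Step 2: small tilt.* Let $u_*$ be the smallest positive solution of $V(u)=\lambda$. By Lemma 3(iii), it exists and $u_*=o(1)$. By Lemma 3(ii), $u_*\ge c/\sqrt{\log D}$. Thus $|u(\tau_0)|<u_*$. Let $\tau_e$ be the first later time at which $|u|=u_*$. Before $\tau_e$,

$$|v_1|\le\lambda,\qquad|v_\perp|\le\lambda u_*,\qquad\Phi\le\lambda|w_1|\le\lambda u_*|z| .$$

Put $P=|a_\perp+w_\perp|$ and $Y=|a_1|+|a_\perp-w_\perp|$. While $Y\le P/10$, we have $|z|\le P$, and (13) gives

$$\dot P=(\vartheta+O(u_*))\lambda P,\qquad\dot Y\le Cu_*\lambda P .$$

Hence $Y\le Y(\tau_0)+Cu_*P\le C'u_*P$, so the condition $Y\le P/10$ persists. Up to $\tau_e$ we conclude that $|a|=(1+o(1))|w|$, that (A) holds with $\lambda'=(1+Cu_*)\lambda$, and that $\frac d{d\tau}|w_\perp|\ge\lambda|w_\perp|/3$.

*Step 3: the exit.* Suppose that $\tau_e\le\tau_2$. Just before $\tau_e$,

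$$\frac{d|u|}{d\tau}\le\mathrm{sign}(u)\frac{a_1}{|w_\perp|}\big(\lambda+V(u)\big)-\frac{\lambda|u|}3+C\varepsilon .$$

The right side is continuous there. It cannot be negative at $\tau_e$, since $|u|$ first reaches $u_*$ at that time. It is negative if $u=-u_*$, because $V(-u_*)=-\lambda$. It is also negative if $u=u_*$ and $a_1\le0$. So at $\tau_e$ we have $a_1,w_1>0$ and $\psi\le C/u_*\le D$. Lemma 6 gives (B) from then on.

It remains to check the balance after $\tau_e$. Since $p$ increases and $\psi\le C/u_*$, all earlier values of $|z|$ are at most $Cp/u_*$. Moreover $|z(0)|\le CD^{-1/200}p/u_*$. Hence

$$\big||a|^2-|w|^2\big|\le|z(0)|^2+C\varepsilon n\,p^2/u_*^2=o(p^2).\qquad∎$$

**The length of the silent phase.** Lemma 6 applies to every good neuron from time 0, with $\psi(0)\le\sqrt D\log D$. Let

$$\tau_1=\frac K\lambda\log(\sqrt D\log^2D)=\big(\tfrac12+o(1)\big)KD\log D .$$

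For $\tau_1\le\tau\le\tau_2$, a good neuron has $\psi=o(1)$. Balance then gives $w_1=(\frac12+o(1))p$. By Lemma 3(iii), $\Phi/w_1\ge\chi/2$, so $\dot p\ge\chi p/2$. Summing over the good neurons,

$$M(\tau)\ge\frac{\kappa}{4\log^2D}\,e^{\chi(\tau-\tau_1)}\ge\gamma^{-2}e^{\chi(\tau-\tau_1)} .$$

Therefore $\tau_2\le\tau_1+(2/\chi)\log\gamma<n$, and $M(\tau_2)=\varepsilon$. Since $D^K\le\gamma^{1/(1+\beta)}$,

$$e^{2\lambda'\tau_2}\le\gamma^{1/(1+\beta)+o(1)} .$$

Call a neuron *small* if $|z(\tau_2)|\le De^{\lambda'\tau_2}|z(0)|$, and *large* otherwise. For $K_0$ large enough, the small neurons have total mass at most

$$D^2\gamma^{1/(1+\beta)+o(1)}\cdot3\sqrt D/\gamma\le\gamma^{-\beta/3}.\tag{14}$$

Each large neuron satisfies (B) at $\tau_2$. So it has $|z_\perp|=o(p)$ and, by balance, $a_1-w_1=o(p)$.

### D.2 The Loss Drop

For a large neuron, write $z=\frac p2(e_1,e_1)+z'$, an orthogonal decomposition, and let $d=|z'|$. Set

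$$\alpha=\frac14\sum_{\text{large}}p_i^2,\qquad\Psi=\max_{\text{large}}\frac{d_i}{p_i},\qquad\alpha_*=\Big(1-\frac\delta3\Big)\frac\chi{\chi_0}.$$

At time $\tau_2$ we have $\Psi=o(1)$ and, by (11) and (14), $\varepsilon/3\le\alpha\le\varepsilon$. Fix a small constant $\Psi_0$. Let $\tau_3$ be the first later time at which one of the following occurs:

- $\alpha=\alpha_*$;
- $\Psi=\Psi_0$;
- the small neurons have mass $1/n$;
- $\tau=2n$.

On $[\tau_2,\tau_3]$ we have $M\le C_*$, equation (12) applies to the large neurons, and

$$\|\tilde f-\alpha\,\phi(s)e_1\|\le C\alpha\Psi+1/n.\tag{15}$$

We need two estimates for a large neuron. First, on the event $\{s>0,\ w\cdot x\le0\}$ we have $\phi(s)\le|w_\perp\cdot x_\perp|/w_1$. Therefore

$$\big|\mathbb E[\phi(s)x\mathbf 1\{w\cdot x>0\}]-\chi_0e_1\big|\le|w_\perp|/w_1,$$

and so $F_{\phi(s)e_1}(z)=\chi_0\frac p2(e_1,e_1)+O(d)$. With (12) and (15), this gives

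$$\dot z=F_y(z)-\alpha\chi_0\,\frac p2(e_1,e_1)+O(\alpha\Psi+1/n)\,p .$$

Second, by (3) and the identity $\Phi=v_1w_1+v_\perp\cdot w_\perp$,

$$z'\cdot F_y(z)\le\lambda d^2-\frac{v_1}2(a_1-w_1)^2+\frac{3a_1-w_1}2\,v_\perp\cdot w_\perp\le\lambda d^2 .$$

The last step uses Lemma 3(iii) and $3a_1\ge w_1>0$. The same lemma gives $\Phi+a_1v_1\ge(\chi-C\Psi)p$. Hence, for $\Psi_0$ small enough,

$$\dot p\ge\Big(\chi-\alpha\chi_0-C\Psi-\frac Cn\Big)p\ge\frac{\delta\chi}6\,p,\qquad\dot d\le\lambda d+C\Big(\alpha\Psi+\frac1n\Big)p .$$

The first inequality gives $\dot\alpha\ge c\alpha$. So $\tau_3-\tau_2\le C\log n$ and $\int_{\tau_2}^{\tau_3}\alpha\,d\tau\le C$. In particular $\tau_3<2n$.

Since $\lambda<\delta\chi/6$, the two inequalities give $\dot\Psi\le C\alpha\Psi+C/n$. By Grönwall's inequality,

$$\Psi\le C\Big(\Psi(\tau_2)+\frac{\log n}n\Big)=o(1).$$

The small neurons obey $|\dot z|\le C|z|$. By (14), their mass stays below $\gamma^{-\beta/3}n^C$, where $C$ does not depend on $K$. By (11), this is less than $1/n$ for $K_0$ large enough.

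The only remaining possibility is $\alpha(\tau_3)=\alpha_*$. By (15) and Lemma 1(c), at that time

$$2\mathcal L=\|g-\alpha_*\phi\|^2+o(1)=1-\Big(1-\frac{\delta^2}9\Big)\frac{\chi^2}{\chi_0}+o(1)\le\frac\delta2 .$$

The last iterate before $\tau_3$ has index at most $2n/h=2n^{31}$, and its loss differs from this value by $O(h)$. Since $2\mathcal L_0=1+o(1)$, that iterate has loss at most $\delta\mathcal L_0$. ∎
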